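\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Aall}{\mathcal{A}^{\mathrm{all}}}
\newcommand{\Aspan}{\mathcal{A}^{\mathrm{span}}}
\newcommand{\FCC}{\mathrm{FCC}}
\newcommand{\SCC}{\mathrm{SCC}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The Exact Complexity of Distributed Learning\\ with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

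\begin{document}
\maketitle

\begin{abstract}
Compression makes each round of distributed training cheaper, at the price of more rounds. For smooth non-convex stochastic problems with $n$ workers and $\delta$-contractive compressors, Huang, Chen, Yin and Yuan proved the lower bound $\Omega(\sigma/\sqrt{nT}+1/(\delta T))$. Their algorithm NEOLITHIC matches it up to a logarithmic factor when the gradient dissimilarity is uniformly bounded.

We remove both the logarithm and the assumption. Our algorithm, SCORE, uses a shared random seed and works with arbitrary biased and correlated compressors in both directions. We also extend the lower bound to all randomized algorithms. For linear-span algorithms, which include NEOLITHIC and the standard error-feedback methods, we prove a strictly larger lower bound: part of the logarithm is unavoidable. A variant of SCORE without shared randomness matches this second bound. In both classes we determine the minimax complexity up to universal constants, including its dependence on data heterogeneity. Linear speedup begins after $\Theta(n/\delta^2)$ rounds for general algorithms, and after $\Theta(n\ln^2 n/\delta^2)$ rounds for linear-span algorithms.
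\end{abstract}

\section{Introduction}
When a large model is trained on many workers, exchanging gradients can cost more than computing them. A standard remedy is to quantize or sparsify the messages \cite{seide,qsgd}. Convergence analyses usually treat the compressor as a black box that is either unbiased with relative variance $\omega$ or contractive with parameter $\delta$.

Huang, Chen, Yin and Yuan \cite{huang} initiated the minimax study of this model. Consider $L$-smooth losses, initial gap $\Delta$, gradient variance $\sigma^2$, and a budget of $T$ gradient queries and $T$ communication rounds. They showed that every zero-respecting algorithm has worst-case error
\begin{equation}\label{eq:old}
\EE\|\nabla f(\hat x)\|^2=\Omega\left(\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}+\frac{\Delta L}{\delta T}\right),
\end{equation}
with $1+\omega$ in place of $1/\delta$ for unbiased compressors. Their algorithm NEOLITHIC assumes that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$ for all $x$. It attains \eqref{eq:old} with the second term multiplied by
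\begin{equation}\label{eq:Q}
\ln\max\Big\{8,\ \frac{\delta Tb^2}{\Delta L},\ Q\Big\},\qquad\text{where}\quad Q:=\frac{\delta^2T\sigma^2}{\Delta L}.
\end{equation}
The assumption already fails for quadratics with different Hessians, and its removal was posed as an open problem in \cite{huang}. Later algorithms either retain logarithmic factors \cite{he-acc} or incur additional polynomial terms \cite{sgdm,econtrol}. As far as we know, none attains \eqref{eq:old}. This leaves the following question.

\emph{Is the gap between the lower and upper bounds a weakness of the algorithms, or does compression have a cost that the lower bound misses?}

The answer depends on how an algorithm forms its messages. If it only takes linear combinations of vectors it has seen, the factor $\ln Q$ is a real cost. If it may also apply a random change of coordinates known to the receiver, then \eqref{eq:old} is attainable.

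\begin{table}[t]
\centering\footnotesize
\caption{\small Queries and rounds per worker needed for $\EE\|\nabla f(\hat x)\|^2\le\epsilon$ with contractive compressors, normalized by $\Delta L=1$. Here $b$ bounds the gradient dissimilarity everywhere, and $b_0$ bounds it only at the initial point. Initialization terms of \cite{sgdm,econtrol} are omitted. The last column shows the dependence on $n$ and $\delta$ of the budget at which linear speedup begins. The last two rows hold for both unidirectional and bidirectional compression.}
\label{tab:main}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
&\textbf{Algorithm or class}&\textbf{Complexity}&\textbf{Trans.\ Compl.}\\
\midrule
Lower bound&Zero-respecting \cite{huang}&$\Omega\big(\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\epsilon}\big)$&$\Omega(n/\delta^2)$\\
\midrule
Upper bound&NEOLITHIC \cite{huang}&$O\big(\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\epsilon}\ln(2+\frac{b^2+\delta\sigma^2}{\epsilon})\big)$&$\tilde O(n/\delta^2)$\\
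&NEOLITHIC \cite{he-acc}&$\tilde O\big(\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\epsilon}\ln\frac1\epsilon\big)$&$\tilde O(n/\delta^2)$\\
&EF21-SGD2M \cite{sgdm}&$O\big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma^{2/3}}{\delta^{2/3}\epsilon^{4/3}}+\frac1{\delta\epsilon}\big)$&$O(n^2/\delta^2)$\\
&EControl \cite{econtrol}&$O\big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma}{\delta^2\epsilon^{3/2}}+\frac1{\delta\epsilon}\big)$&$O(n^3/\delta^8)$\\
\midrule
Corollary \ref{cor:exact}&All algorithms&$\Theta\big(\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\epsilon}+\frac1\delta\ln(1+\min\{n,b_0^2\})\big)$&$\Theta(n/\delta^2)$\\
&Linear-span&$\Theta\big(\frac{\sigma^2}{n\epsilon^2}+\frac1{\delta\epsilon}\ln(2+\frac{\delta\sigma^2}{\epsilon})+\frac1\delta\ln(1+b_0^2)\big)$&$\Theta(n\ln^2n/\delta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}
\begin{itemize}
\item We propose \underline{\textbf{s}}crambled \underline{\textbf{co}}mpression with \underline{\textbf{r}}esidual \underline{\textbf{e}}rror feedback (SCORE). It attains \eqref{eq:old} up to a universal constant under bidirectional compression, with no uniform bound on gradient dissimilarity (Theorems \ref{thm:score} and \ref{thm:coded}). Heterogeneity costs only an additive warm-up, whose length does not depend on the target accuracy.
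\item SCORE is not zero-respecting, so the lower bound of \cite{huang} does not apply to it. We prove \eqref{eq:old} for all randomized algorithms (Theorem \ref{thm:lb-all}), and show that the warm-up is necessary (Theorem \ref{thm:lb-warm}).
\item For linear-span algorithms with contractive compressors, we strengthen the second term of \eqref{eq:old} by the factor $\ln(2+Q)$ (Theorem \ref{thm:lb-span}). A plain version of SCORE matches this bound (Theorem \ref{thm:plain}). That version is zero-respecting and uses no shared randomness, so it also improves on NEOLITHIC within the algorithm class of \cite{huang}.
\end{itemize}
Table \ref{tab:main} compares these results with earlier ones.

\subsection{Related Works}
\paragraph{Communication compression.}
The closest works are \cite{huang} and its extension by He et al.\ \cite{he-acc}, which also treats convex problems. For unbiased compressors, the non-convex bound in \cite{he-acc} has no factor $\ln(1/\epsilon)$, but other logarithms remain. We take repeated compression of the residual and gradient accumulation from \cite{huang}. Better rates are possible if the compressors are assumed to be both unbiased and mutually independent \cite{marina,he-unb,begunov}. As in \cite{huang}, we make no independence assumption across workers.

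\paragraph{Error compensation.}
Error feedback originates in \cite{seide}. SCORE uses the EF21 form \cite{ef21}, in which a worker compresses the difference between its gradient and a stored estimate. EF21 with momentum \cite{sgdm} and EControl \cite{econtrol} achieve linear speedup without bounded dissimilarity, but have longer transient stages. Recent work includes tight analyses of specific error-feedback methods \cite{tight} and a decentralized method whose transient stage is of order $n^3/\delta^4$ for a constant spectral gap \cite{ced}.

\paragraph{Random rotations.}
Suresh et al.\ \cite{suresh} use shared random rotations for distributed mean estimation. DRIVE and EDEN \cite{drive,eden} use rotational symmetry to make particular quantizers unbiased, and we borrow this symmetry argument. Our compressor is unknown and may depend on the scale of its input, so we also average over dilations, as in the Hunt--Stein argument \cite{lehmann}. The resulting estimator is still biased. We show that its bias is nearly linear and that this suffices for error feedback.

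\paragraph{Lower bounds in optimization.}
Chain functions with randomly hidden directions are the standard tool for non-convex lower bounds \cite{carmon,arjevani}. Dividing the links of a chain between two groups of workers appears in \cite{shamir,huang}, and linear-span algorithms with compression are studied in \cite{he-unb}. We use these ideas with a block version of the chain. The logarithmic lower bound needs an additional ingredient: a compressor that deletes the useful direction from a noisy message and conceals what it has deleted.

\section{Problem Setup}\label{sec:setup}
A server (node $0$) and $n$ workers seek an approximate stationary point of
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\RR^d,
\]
starting from $x^{(0)}=0$. The dimension is unrestricted. The constants in our $O$, $\Omega$ and $\Theta$ bounds are universal.

\paragraph{Function class.} Fix $\Delta,L>0$ and $b_0\in[0,\infty]$.
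\begin{assumption}[\bf Smoothness]\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and
$\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le b_0^2$.
\end{assumption}
The last condition concerns a single point, so every instance satisfies it for some finite $b_0$. Taking $b_0=\infty$ gives the function class of \cite{huang}. Smoothness implies $\|\nabla f(0)\|^2\le2\Delta L$.

\paragraph{Gradient oracle class.} Worker $i$ accesses $f_i$ through an oracle $O_i$.
\begin{assumption}[\bf Gradient stochasticity]\label{as:o}
For all $x$ and $i$, $\EE\, O_i(x;\zeta)=\nabla f_i(x)$ and $\EE\|O_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$. Every query uses an independent sample $\zeta$.
\end{assumption}

\paragraph{Compressor class.} In round $t$, node $i$ applies a measurable map $C_i(\cdot\,;\xi_t):\RR^d\to\RR^d$. The seeds $\xi_t$ are i.i.d.\ and independent of all other randomness. Since one seed serves all nodes, their compressors may be arbitrarily correlated within a round.
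\begin{assumption}[\bf Contractive compressor]\label{as:c}
For some $\delta\in(0,1]$ and all $x$ and $i$, $\EE\|C_i(x;\xi)-x\|^2\le(1-\delta)\|x\|^2$.
\end{assumption}
A compressor is \emph{$\omega$-unbiased} if $\EE\, C(x)=x$ and $\EE\|C(x)-x\|^2\le\omega\|x\|^2$. Expanding the square shows that $C/(1+\omega)$ is then contractive with $\delta=1/(1+\omega)$. Compression is \emph{unidirectional} if $C_0$ is the identity.

\paragraph{Algorithm class.} A run consists of $T$ query steps and $T$ communication rounds, interleaved in any predetermined order. In a query step, each worker makes at most one oracle call. In a round, each worker sends one vector through its compressor, and then the server broadcasts one vector through $C_0$. An idle node sends zero. A sender sees the output of its own compressor. As in \cite{he-acc}, the server produces the final point $\hat x$. The algorithm knows $d$, $n$, $T$ and the parameters of the classes above.

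\begin{definition}[\bf Algorithm classes]
$\Aall$ consists of all such algorithms. Each action of a node may be any measurable function of its observations and of randomness shared by all nodes.

$\Aspan$ is the subclass in which every query point, submitted message and output of node $i$ lies in $V_i$. Here $V_i$ is the span of the stochastic gradients, own compressor outputs and received messages that the node has seen so far. The coefficients are unrestricted.
\end{definition}
The recursions of the earlier methods in Table \ref{tab:main} are of linear-span type. Linear-span algorithms are \emph{zero-respecting}: a node uses a coordinate only after it has seen a nonzero value there.

\section{Lower Bounds}\label{sec:lower}
For a class $\mathcal A$ of algorithms with budget $T$, define
\[
\cM_T(\mathcal A)=\inf_{A\in\mathcal A}\ \sup_{d,\{f_i\},\{O_i\},\{C_i\}}\EE\|\nabla f(\hat x)\|^2,
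\]
where the supremum is subject to Assumptions \ref{as:f}--\ref{as:c}. All our hard instances have $C_0=I$, so the lower bounds cover both unidirectional and bidirectional compression.

\subsection{General Algorithms}
\begin{theorem}[\bf All randomized algorithms]\label{thm:lb-all}
For all $n\ge2$, $T\ge1$, $\delta\in(0,1]$, $\sigma\ge0$ and $b_0\ge0$ (proof in Appendix \ref{app:lb-all}),
\[
\cM_T(\Aall)=\Omega\left(\min\left\{\Delta L,\ \Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}+\frac{\Delta L}{\delta T}\right\}\right).
\]
The same holds for $\omega$-unbiased compressors with $\delta=1/(1+\omega)$.
\end{theorem}
\paragraph{Consistency with previous works.} This extends Theorems 1 and 2 of \cite{huang}, which require a zero-respecting algorithm and $T\ge\delta^{-2}$. The proof remains valid if the output may combine the states of all workers, as it may in \cite{huang}.

\subsection{Linear-Span Algorithms}
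\begin{theorem}[\bf A necessary logarithm]\label{thm:lb-span}
For all $n\ge2$, $T\ge1$, $\delta\in(0,1/2]$, $\sigma\ge0$ and $b_0\ge0$, with $Q$ as in \eqref{eq:Q} (proof in Appendix \ref{app:lb-span}),
\[
\cM_T(\Aspan)=\Omega\left(\min\left\{\Delta L,\ \Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}+\frac{\Delta L\ln(2+Q)}{\delta T}\right\}\right).
\]
\end{theorem}
In the hard instance, each new descent direction is a small component of a worker's noisy gradient. A contractive compressor can afford to delete this component and insert fresh noise. By taking residuals, the worker improves its signal-to-noise ratio by at most a constant factor per $1/\delta$ rounds. Logarithmically many such improvements are needed for every link of the chain.

\paragraph{Transient complexity.} Linear speedup begins when the term containing $nT$ dominates. That term equals $\frac{\Delta L}{\delta T}\sqrt{Q/n}$. It dominates once $Q\gtrsim n$ in Theorem \ref{thm:lb-all}, but only once $Q\gtrsim n\ln^2n$ in Theorem \ref{thm:lb-span}. At $Q=n$, the two rates differ by a factor of order $\ln n$.

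\subsection{Initial Heterogeneity}
The preceding bounds hold even for $b_0=0$. A large $b_0$ causes an additional initial delay.
\begin{theorem}[\bf A necessary warm-up]\label{thm:lb-warm}
Let $n\ge2$, $\delta\in(0,1/2]$ and $\sigma\ge0$ (proof in Appendix \ref{app:lb-warm}).
\begin{enumerate}
\item[(i)] If $14\,\delta T\le\ln\min\{n,b_0^2/(\Delta L)\}$, then $\cM_T(\Aall)=\Omega(\Delta L)$. This also holds for $\omega$-unbiased compressors with $\delta=1/(1+\omega)$.
\item[(ii)] If $26\,\delta T\le\ln(b_0^2/(\Delta L))$, then $\cM_T(\Aspan)=\Omega(\Delta L)$.
\end{enumerate}
\end{theorem}

\section{SCORE: An Optimal Algorithm}\label{sec:alg}
We first describe the communication module, then the algorithm and its rates.

\subsection{Scrambled Compressed Communication}
The fast compressed communication module $\FCC(v,C,R)$ of \cite{huang} starts from $y^0=0$. For $r=0,\dots,R-1$ it transmits $C(v-y^r)$ and sets $y^{r+1}=y^r+C(v-y^r)$. Both ends obtain the output $y^R$. Applying Assumption \ref{as:c} once per round gives \cite[Lemma 2]{huang}:
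\begin{equation}\label{eq:fcc}
\EE\|\FCC(v,C,R)-v\|^2\le(1-\delta)^R\|v\|^2.
\end{equation}
With $R=O(1/\delta)$, the error may be a constant fraction of a single worker's gradient noise. These errors can point in the same direction for all workers, in which case averaging does not reduce them. Algorithm \ref{alg:scc} prevents this without using any extra rounds.

\begin{algorithm}[t]
\caption{Scrambled Compressed Communication: $\SCC(v,C,R,N)$}\label{alg:scc}
\begin{algorithmic}
\STATE From shared randomness, draw a Haar orthogonal matrix $U$ and $\tau\sim\mathrm{Unif}[0,N]$.
\STATE (All draws are independent, across both workers and calls.)
\STATE Transmit $y=\FCC(\me^{\tau}Uv,C,R)$.
\RETURN $\me^{-\tau}U^\top y$, which both ends can compute.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\bf SCC property]\label{lem:scc}
Let $C$ be $\delta$-contractive, let $\theta\ge(1-\delta)^R$, and let $\Xi$ collect the compressor seeds of the $R$ rounds. Write $e(v)=\SCC(v,C,R,N)-v$. Then $\EE\|e(v)\|^2\le\theta\|v\|^2$ for every $v$. Moreover, there is a real-valued function $\beta$ such that, for all $v\ne0$ and $r,r'>0$ (proof in Appendix \ref{app:scc}),
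\[
\EE[e(v)\mid\Xi]=\beta(\|v\|,\Xi)\,v,\qquad
\EE\,\beta(r,\Xi)^2\le\theta,\qquad
\EE|\beta(r,\Xi)-\beta(r',\Xi)|^2\le\frac{4\theta\ln^2(r/r')}{N^2}.
\]
\end{lemma}
Given the compressor seeds, the bias is therefore almost a fixed multiple of the input. The multiplier is unknown and may differ between workers. Nevertheless, a linear map sends centered noise to centered noise, so the noise still averages out.

\subsection{SCORE Algorithm}
Algorithm \ref{alg:score} combines SCC with EF21 memories $h_i$. Half of the rounds go to the first transmission, which reduces the effect of initial heterogeneity exponentially. \emph{Plain SCORE} is the same algorithm with SCC replaced by FCC, and it belongs to $\Aspan$.

Set $\theta=\me^{-6}$ for SCORE and $\theta=\me^{-6}/(1+Q)$ for plain SCORE. In both cases, let
\begin{equation}\label{eq:param}
R=\Big\lceil\frac{\ln(1/\theta)}{\delta}\Big\rceil,\quad
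B=\max\Big\{R,\Big\lceil\sigma\sqrt{\tfrac{T}{n\Delta L}}\Big\rceil\Big\},\quad
K=\Big\lfloor\frac{T}{4B}\Big\rfloor,\quad N=nK^2.
\end{equation}
Let $R_0=\lceil T/2\rceil$ and $R_k=R$ for $k\ge1$. If $K=0$, the output is $0$. Otherwise the algorithm uses $KB\le T$ query steps and $R_0+(2K-1)R\le T$ rounds. No parameter depends on $b_0$.

\begin{algorithm}[t]
\caption{SCORE}\label{alg:score}
\begin{algorithmic}
\STATE \textbf{Input:} $x^{(0)}=0$; $h_i^{(-1)}=0$ for all $i$; parameters \eqref{eq:param}
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Each worker $i$:}
\STATE\quad Let $g_i^{(k)}$ be the average of $B$ stochastic gradients at $x^{(k)}$
\STATE\quad Update, together with the server, $h_i^{(k)}=h_i^{(k-1)}+\SCC(g_i^{(k)}-h_i^{(k-1)},C_i,R_k,N)$
\STATE \textbf{Server:} form $h^{(k)}=\frac1n\sum_ih_i^{(k)}$ and broadcast $p^{(k)}=\FCC(h^{(k)},C_0,R)$
\STATE \textbf{All nodes:} $x^{(k+1)}=x^{(k)}-p^{(k)}/(2L)$
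\ENDFOR
\STATE Draw $k$ uniformly from $\{0,\dots,K-1\}$
\RETURN $\hat x=x^{(k)}$ if $\|x^{(k)}\|\le K\sqrt{\Delta/L}$, and $\hat x=0$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf SCORE with bidirectional compression]\label{thm:score}
Let Assumptions \ref{as:f}--\ref{as:c} hold, with $n\ge1$ and $\delta T\ge2\ln(b_0^2/(\Delta L))$. Then SCORE satisfies (proof in Appendix \ref{app:score})
\begin{equation}\label{eq:rate}
\EE\|\nabla f(\hat x)\|^2=O\left(\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}+\frac{\Delta L}{\delta T}\right).
\end{equation}
\end{theorem}

\begin{theorem}[\bf Plain SCORE with bidirectional compression]\label{thm:plain}
Under the same conditions, plain SCORE satisfies (proof in Appendix \ref{app:score})
\[
\EE\|\nabla f(\hat x)\|^2=O\left(\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}+\frac{\Delta L\ln(2+Q)}{\delta T}\right).
\]
\end{theorem}

A different initialization makes the guarantee uniform over the whole function class of \cite{huang}.
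\begin{theorem}[\bf Arbitrary heterogeneity]\label{thm:coded}
Let Assumptions \ref{as:f}--\ref{as:c} hold with $b_0=\infty$, and let $\delta T\ge2\ln n$. With the initialization in Appendix \ref{app:coded}, SCORE attains \eqref{eq:rate} within budget $2T$ (proof in Appendix \ref{app:coded}).
\end{theorem}

Dividing each compressor output by $1+\omega$ gives the unbiased case.
\begin{corollary}[\bf Unbiased compression]\label{cor:unb}
Theorems \ref{thm:score}--\ref{thm:coded} hold for $\omega$-unbiased compressors with $\delta=1/(1+\omega)$.
\end{corollary}

Let $T_\epsilon(\mathcal A)$ be the least $T$ with $\cM_T(\mathcal A)\le\epsilon$.
\begin{corollary}[\bf Exact complexity]\label{cor:exact}
There is a universal $c>0$ such that, for $n\ge2$, $\delta\le1/2$ and $0<\epsilon\le c\Delta L$ (proof in Appendix \ref{app:exact}),
\begin{align*}
T_\epsilon(\Aall)&=\Theta\left(\frac{\Delta L\sigma^2}{n\epsilon^2}+\frac{\Delta L}{\delta\epsilon}+\frac1\delta\ln\Big(1+\min\Big\{n,\frac{b_0^2}{\Delta L}\Big\}\Big)\right),\\
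T_\epsilon(\Aspan)&=\Theta\left(\frac{\Delta L\sigma^2}{n\epsilon^2}+\frac{\Delta L}{\delta\epsilon}\ln\Big(2+\frac{\delta\sigma^2}{\epsilon}\Big)+\frac1\delta\ln\Big(1+\frac{b_0^2}{\Delta L}\Big)\right).
\end{align*}
Both formulas hold for unidirectional and for bidirectional compression. The first also holds for $\omega$-unbiased compressors with $\omega\ge1$ and $\delta=1/(1+\omega)$.
\end{corollary}

\begin{remark}
The two nonconstant parts of NEOLITHIC's logarithm \eqref{eq:Q} have different origins. The part involving $b$ can be removed by a linear-span algorithm. The part involving $Q$ cannot, but scrambling removes it.
\end{remark}

\begin{remark}
As in \cite{huang}, we count queries and rounds, and arithmetic is exact. Haar rotations are expensive in high dimension, and $\me^\tau$ can be very large. For positively homogeneous compressors, such as top-$k$, rand-$k$ and norm-scaled quantizers, the dilation cancels and can be omitted. The initialization in Theorem \ref{thm:coded} encodes an integer in the norm of a message. It serves to settle the minimax problem and is not a practical proposal. Theorems \ref{thm:score} and \ref{thm:plain} use no such encoding.
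\end{remark}

\section{Conclusion}
We have determined the minimax complexity of smooth non-convex stochastic optimization with contractive compression, both for general algorithms and for linear-span algorithms. The rate in the lower bound of \cite{huang} is attainable without logarithms or bounded gradient dissimilarity, but not by linear-span algorithms.

Some questions remain. The zero-respecting class lies between our two classes. After the warm-up, our bounds determine its rate when $Q=O(1)$ or $Q=\Omega(n\ln^2n)$, and leave a factor of at most $O(\ln n)$ in between. We also do not know whether Theorem \ref{thm:lb-span} holds for correlated unbiased compressors, or whether fast structured rotations suffice in Theorem \ref{thm:score}. We have not evaluated SCORE empirically.

\appendix
\section{Lower Bounds}
We prove the terms of each lower bound on separate examples, which loses at most a factor of two. Standard basis vectors are denoted by $\be_q$.

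\subsection{Block-Chain Functions}
Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $\phi(t)=\pi/2+\arctan(t-1)$, so that $0<\phi<\pi$ and $0<\phi'\le1$. Given $K\ge1$ and unit vectors $u_0,\dots,u_K\in\RR^m$, define \emph{link $j$} on $x=(x_0,\dots,x_K)\in(\RR^m)^{K+1}$ by
\[
\ell_j(x)=\psi(\|x_{j-1}-u_{j-1}\|)\,\phi(\ip{u_j}{x_j}),\qquad1\le j\le K.
\]
The link is \emph{active} at $x$ if $\|x_{j-1}-u_{j-1}\|<1/2$. An inactive link has zero gradient. Worker $i$ \emph{owns} link $j$ if $i\equiv j\pmod2$. If $n_j$ is the number of owners, then $n/n_j\le3$. Set
\[
H_i(x)=\frac12\|x\|^2-\phi(\ip{u_0}{x_0})-\sum_{j\equiv i}\frac n{n_j}\ell_j(x),\qquad H=\frac1n\sum_{i=1}^nH_i.
\]
Every link has weight one in $H$.

\begin{lemma}\label{lem:chain}
There is a universal constant $L_0\ge2$ such that:
\begin{enumerate}
\item every $H_i$ is $L_0$-smooth, and $\nabla H_i(0)$ does not depend on $i$;
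\item $H(0)-\inf H\le2\pi K$;
\item if $\|x_K-u_K\|>1/4$, then $\|\nabla H(x)\|\ge1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\psi$ is constant near zero, the first two derivatives of $y\mapsto\psi(\|y\|)$ are bounded independently of $m$. The functions $\phi,\phi',\phi''$ are bounded too. Hence each link has a universally bounded Hessian. The links of one worker involve disjoint pairs of blocks, which proves smoothness. No link is active at $0$, which completes the first claim. The second follows from $H(0)\le0$ and $H\ge-\pi(K+1)$.

For the third, take the smallest $j\ge0$ such that $y=x_j-u_j$ has norm greater than $1/4$, and put $s=\ip{u_j}{y}$. By minimality, the factor multiplying $\phi(\ip{u_j}{x_j})$ in $H$ equals $-1$. Link $j+1$, if present, contributes $-\psi'(\|y\|)\|y\|\phi(\ip{u_{j+1}}{x_{j+1}})\ge0$ to $\ip{\nabla_{x_j}H}{y}$. Therefore
\[
\ip{\nabla_{x_j}H(x)}{y}\ge\|y\|^2+s-\frac{s}{1+s^2}=\|y\|^2+\frac{s^3}{1+s^2}\ge\|y\|^2-\frac{s^2}2\ge\frac{\|y\|^2}2.\qedhere
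\]
\end{proof}

We rescale by setting
\begin{equation}\label{eq:scale}
f_i(x)=\frac{L\lambda^2}{L_0}H_i(x/\lambda),\qquad\lambda^2=\frac{L_0\Delta}{2\pi KL},\qquad\kappa:=\frac{L\lambda}{L_0}=\Big(\frac{\Delta L}{2\pi L_0K}\Big)^{1/2}.
\end{equation}
These functions satisfy Assumption \ref{as:f} with $b_0=0$, and $\nabla f_i(x)=\kappa\nabla H_i(x/\lambda)$. In Examples 2 and 3 we work with the $H_i$ and with the noise level $\nu=\sigma/\kappa$. In these units, Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:reduce}
\PP\big(\|\hat x_K-u_K\|>1/4\big)\ge\frac14\quad\Longrightarrow\quad\EE\|\nabla f(\lambda\hat x)\|^2\ge\frac{\kappa^2}{256}=\Omega\Big(\frac{\Delta L}K\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:lb-all}}\label{app:lb-all}
\paragraph{Example 1.} We use the following form of \cite[Theorem 3]{arjevani}. There are universal $c_1,c_2>0$ with this property. If $0<\varepsilon\le c_1\sqrt{\Delta L}$ and $t<c_2\Delta L\sigma^2/\varepsilon^4$, then for every randomized single-node algorithm there are an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and an unbiased oracle of variance at most $\sigma^2$ for which the $t$-th query point $x$ satisfies $\EE\|\nabla f(x)\|\ge\varepsilon$.

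Take $f_i=f$ and identity compressors. A single node can simulate the distributed algorithm and use $\hat x$ as query number $nT+1$. Jensen's inequality then gives
$\EE\|\nabla f(\hat x)\|^2=\Omega(\min\{\Delta L,(\Delta L\sigma^2/(nT))^{1/2}\})$.

\paragraph{Example 2.} (Step 1.) Use \eqref{eq:scale} with $K=\lfloor2\delta T\rfloor+2$ and $m=4(nTK+1)$. Let $u_0=\be_1$, and draw $u_1,\dots,u_K$ independently and uniformly from $\{\be_1,\dots,\be_m\}$. The balls of radius $1/2$ around the basis vectors are disjoint. Hence, for $j\ge1$,
\begin{equation}\label{eq:guess}
\PP(\|y-u_j\|<1/2)\le1/m\quad\text{whenever $y$ is independent of $u_j$.}
\end{equation}

(Step 2.) The oracles are exact. Every worker uses $C_i(x;\xi)=\xi x$ with a common $\xi\sim\mathrm{Bernoulli}(\delta)$. This compressor is $\delta$-contractive. In the unbiased case we use $\xi x/\delta$, which has $\omega=1/\delta-1$. Call a round \emph{open} if $\xi=1$. By Markov's inequality, the number $S$ of open rounds satisfies $\PP(S\le K-2)\ge1/2$.

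(Step 3.) Condition on the seeds and on the algorithm's randomness. \emph{Phase $s$} is the period during which the workers' messages of exactly $s$ open rounds have been delivered. Consider a modified run in which the queries of phase $s$ are answered with all links $j>s+1$ deleted.

We claim that during phase $s$ of this run, the states of the server and of the workers $i\equiv s$ depend only on $u_1,\dots,u_s$, and the states of the other workers depend only on $u_1,\dots,u_{s+1}$. By induction, all states depend only on $u_1,\dots,u_s$ when the phase starts. During the phase the server receives only zeros. Among the retained links, only link $s+1$ involves $u_{s+1}$, and workers $i\equiv s$ do not own it. This proves the claim.

Let $j$ be a deleted link owned by a worker $i$ that makes a query in phase $s$. If $i\equiv s$, then $j-1\ge s+1$. Otherwise $j-1\ge s+2$. In both cases the query is independent of $u_{j-1}$. By \eqref{eq:guess}, the probability that any worker ever activates one of its deleted links is at most $nTK/m$. Outside this event, the true and modified runs coincide.

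If $S\le K-2$, all states of the modified run are independent of $u_K$. Thus the true output satisfies $\|\hat x_K-u_K\|\ge1/2$ with probability at least $1/2-(nTK+1)/m=1/4$. This holds for some fixed choice of $u_1,\dots,u_K$ by averaging. Now \eqref{eq:reduce} gives the bound $\Omega(\Delta L/(1+\delta T))$. \qed

\subsection{Proof of Theorem \ref{thm:lb-span}}\label{app:lb-span}
By Theorem \ref{thm:lb-all}, it suffices to prove the bound $\Omega(\min\{\Delta L,\Delta L\ln Q/(\delta T)\})$ when $Q\ge2$.

\paragraph{Example 3.} (Step 1.) Use \eqref{eq:scale} with
\[
K=\lceil8\delta T/\ln Q\rceil,\qquad m=8n^2T^2+2,\qquad u_0=\dots=u_K=u:=\be_1.
\]

(Step 2.) For each worker, every query and every round comes with an independent index $q$, uniform on $\{3,\dots,m\}$.

The oracle returns $\nabla H_i(x)$ with $\pm\nu\be_q$ added to block $J$, where the sign is uniform and $J$ is the largest active link owned by worker $i$. If there is no such link, no noise is added. This oracle is unbiased and has variance at most $\nu^2$.

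A round is \emph{open} with probability $2\delta$, simultaneously for all workers. In a closed round the workers' compressors return zero. In an open round they apply the following map to each block:
\begin{equation}\label{eq:mask}
D_q(y)=\begin{cases}y-\ip uy\,u+\frac12\|y\|\,\be_q,&|\ip uy|\le\|y\|/2,\\ y,&\text{otherwise.}\end{cases}
\end{equation}
Since $\|D_q(y)-y\|^2\le\|y\|^2/2$, the relative mean squared error is at most $(1-2\delta)+\delta=1-\delta$.

With probability at least $1/2$, the number $S$ of open rounds is at most $4\delta T$. With probability at least $3/4$, all $2nT$ indices are distinct. From now on we fix a realization with both properties, an event of probability at least $1/4$. Block $j$ of $\nabla H_i(x)$ lies in $\mathrm{span}\{x_j,u\}$. Therefore, whenever an index $q$ is drawn, $\be_q$ is \emph{fresh}: it is orthogonal to every block of every earlier vector.

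(Step 3.) Let $V_{i,j}$ be the projection of $V_i$ onto block $j$. For $j\ge1$, let $t_j$ be the first open round in which some worker submits a message whose block $j$ falls in the second case of \eqref{eq:mask}. Put $t_j=\infty$ if there is none, and $t_0=0$. Until the messages of round $t_j$ are delivered, the following hold:
\begin{enumerate}
\item[(a)] $V_{i,j}\perp u$ for the server and for all workers that do not own link $j$;
\item[(b)] $V_{i,j'}=\{0\}$ for all nodes $i$ and all $j'>j$.
\end{enumerate}
We check this by induction over the operations of the run. By (a), link $j+1$ is inactive at every query of its owners. By (b), all later links are inactive. So oracle answers vanish beyond block $j$, and for a worker not owning link $j$, block $j$ of the answer is just $x_j$. Before $t_j$, block $j$ of every worker's compressor output is orthogonal to $u$, and zero blocks remain zero. Broadcasts lie in $V_0$. Hence every operation preserves (a) and (b).

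Round $t_j$ itself also preserves (b), so $t_{j+1}>t_j$ whenever $t_{j+1}$ is finite. If $t_K=\infty$, then $\hat x_K\perp u$ by (a), and so $\|\hat x_K-u\|\ge1$.

Suppose instead that $t_K<\infty$. Let $T_j$ be the number of query steps between rounds $t_{j-1}$ and $t_j$, and let $S_j$ be the number of open rounds in $(t_{j-1},t_j]$. Lemma \ref{lem:cert} below gives $T_j5^{S_j}>\nu^2/8$ for every $j$. Since $\sum_jT_j\le T$ and $\sum_jS_j\le4\delta T$, the AM--GM inequality yields
\[
\frac TK\,5^{4\delta T/K}>\frac{\nu^2}8\ge\frac{K\sigma^2}{\Delta L}.
\]
With $t=\delta T/K$, this reads $t^25^{4t}>Q$. But $t^2\le\me^t$ and $5^4\le\me^7$, so $t^25^{4t}\le\me^{8t}\le Q$ by the choice of $K$. This contradiction shows that $t_K=\infty$, and \eqref{eq:reduce} completes the proof. \qed

\begin{lemma}\label{lem:cert}
In Example 3, if all indices are distinct and $t_j<\infty$, then $T_j5^{S_j}>\nu^2/8$.
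\end{lemma}
\begin{proof}
We consider only block $j$, from the end of round $t_{j-1}$ until the messages of round $t_j$ are submitted. For each owner $i$ of link $j$, we maintain a vector $z_i\perp u$ such that
\begin{equation}\label{eq:inv}
u+z_i\perp V_{i,j},\qquad z_i\perp V_{i',j}\quad\text{for every node }i'\ne i.
\end{equation}
The first relation implies
\begin{equation}\label{eq:corr}
|\ip uy|=|\ip{z_i}y|\le\|z_i\|\|y\|\qquad\text{for all }y\in V_{i,j}.
\end{equation}
At the start all $V_{i,j}$ are zero, and we take $z_i=0$. Each update below adds a multiple of a fresh basis vector, so it preserves orthogonality to all earlier vectors. We process simultaneous operations one worker at a time.

\emph{Queries.} If the worker does not own link $j$, or if that link is inactive, block $j$ of the answer is $x_j$ and $V_{i,j}$ is unchanged. Otherwise $J=j$ by (b), and the block equals
\[
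g=x_j-au\pm\nu\be_q\qquad\text{with }0\le a\le3.
\]
Add $\pm(a/\nu)\be_q$ to $z_i$, with the same sign. Then $\ip{u+z_i}g=-a+a=0$. For every other owner $i'$ we have $\ip{z_{i'}}g=\ip{z_{i'}}{x_j}=0$. So \eqref{eq:inv} is preserved, and $\|z_i\|^2$ grows by at most $9/\nu^2$.

\emph{Open rounds before $t_j$.} Suppose worker $i$ submits a block $y\ne0$. The output $y'=y-\ip uyu+\frac12\|y\|\be_q$ joins $V_{i,j}$ and $V_{0,j}$. It is orthogonal to $u$, and to $z_{i'}$ for every owner $i'\ne i$. If $i$ is an owner, replace $z_i$ by $z_i'=z_i+2\ip uy\be_q/\|y\|$. Then
\[
\ip{z_i'}{y'}=\ip{z_i}y+\ip uy=0,
\]
so \eqref{eq:inv} is preserved. By \eqref{eq:corr}, $\|z_i'\|^2\le5\|z_i\|^2$.

\emph{Broadcasts.} Every vector of $V_{0,j}$ is orthogonal to $u$ and to all $z_i$. Adding it to the workers' spaces preserves \eqref{eq:inv}.

In round $t_j$, some worker submits $y$ with $|\ip uy|>\|y\|/2$. By (a) this worker is an owner, and by \eqref{eq:corr} its vector satisfies $\|z_i\|>1/2$. Hence $1/4<9T_j5^{S_j-1}/\nu^2$, which implies the claim.
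\end{proof}

\subsection{Proof of Theorem \ref{thm:lb-warm}}\label{app:lb-warm}
By Theorem \ref{thm:lb-all} we may assume $\delta T\ge1$. Both examples use exact oracles and $a=\sqrt{2\Delta L}$.

\paragraph{Example 4.} (Step 1.) Assume the condition of part (i). Let $M=\lceil4^{\delta T}\rceil\le8^{\delta T}\le n$, and divide the workers into $M$ groups of sizes $n_g\ge n/(2M)$. Draw a uniform sign $\varsigma$ and independent $z_1,\dots,z_M$, uniform on $[-A,A]$ with $A=2M^2a$. Put $z_{M+1}=z_1$. In dimension one, give each worker of group $g$ the function
\[
f_i(x)=\frac L2x^2-\frac{n}{Mn_g}c_gx,\qquad c_g=\varsigma a+z_g-z_{g+1}.
\]
Then $f(x)=\frac L2x^2-\varsigma ax$ has initial gap $\Delta$. Also $|f_i'(0)|\le10M^2a$, so the initial dissimilarity is at most $200M^4\Delta L\le\me^{14\delta T}\Delta L\le b_0^2$.

(Step 2.) Use the compressors of Example 2, now with one independent coin per group. Since $\delta\le1/2$, a given group has all its messages erased with probability $(1-\delta)^T\ge4^{-\delta T}\ge1/M$. So with probability at least $1-1/\me$, this happens to some group.

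(Step 3.) Condition on such a pattern of coins. By cyclic symmetry of $(c_g)$, assume that the silent group is group $M$. The output then depends on the instance only through $(c_1,\dots,c_{M-1})$. This vector is unchanged if $\varsigma=1$ is replaced by $\varsigma=-1$ and each $z_g$ by $z_g-2ag$. Its laws under the two signs are thus within total variation distance $\sum_{g=1}^Mag/A\le1/2$. It follows that $\varsigma\hat x\le0$ with conditional probability at least $1/4$, and in that case $|f'(\hat x)|\ge a$. Averaging over the instance proves (i).

\paragraph{Example 5.} (Step 1.) Assume the condition of part (ii). If $\ln n\ge14\delta T$, part (i) applies, so let $n<\me^{14\delta T}$. In $\RR^m$, with $m$ and $u$ as in Example 3, set $A=2a\cdot3^{4\delta T}$ and
\[
f_i(x)=\frac L2\|x\|^2-\ip{c_i}x,\qquad c_1=n(au+A\be_2),\quad c_2=-nA\be_2,\quad c_i=0\ \ (i\ge3).
\]
Then $\nabla f(x)=Lx-au$, and the initial gap is $\Delta$. The initial dissimilarity is at most
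\[
n(a^2+2A^2)\le18n\,3^{8\delta T}\Delta L\le\me^{26\delta T}\Delta L\le b_0^2.
\]

(Step 2.) Workers $1$ and $2$ use the compressor of Example 3 on this single block. The other workers use the identity. As before, with probability at least $1/4$ the indices are distinct and at most $4\delta T$ rounds are open. Fix such a realization.

(Step 3.) At all times $V_i\subseteq V_0+\RR c_i$. We maintain a vector $z\perp u$ with
\[
V_0\perp u,\qquad V_0\perp z,\qquad\ip{u+z}{c_1}=0,
\]
starting from $z=-(a/A)\be_2$. Messages of workers $i\ge3$ do not enlarge $V_0$. Consider an open round with $\|z\|\le1/2$. The message of worker $1$ satisfies $|\ip u{y_1}|=|\ip z{y_1}|\le\|y_1\|/2$, and that of worker $2$ satisfies $y_2\perp u$. Both therefore fall in the first case of \eqref{eq:mask}. Replace $z$ by
\[
z-\sum_{i\in\{1,2\},\ y_i\ne0}\frac{2\ip z{y_i}}{\|y_i\|}\,\be_{q_i}.
\]
This vector is orthogonal to both compressor outputs, so the invariant is preserved. Its norm is at most $3\|z\|$. By the choice of $A$, we have $\|z\|\le1/2$ throughout the run. Hence $\hat x\perp u$ and $\|\nabla f(\hat x)\|\ge a$, which proves (ii). \qed

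\section{Convergence of SCORE}
\subsection{Proof of Lemma \ref{lem:scc}}\label{app:scc}
The bound on $\EE\|e(v)\|^2$ follows from \eqref{eq:fcc} after conditioning on $(U,\tau)$.

Let $F(y;\Xi)$ be the output of FCC on input $y$ with seeds $\Xi$. With $w$ uniform on the unit sphere, define
\[
\alpha(r,\Xi)=\frac1r\,\EE_w\ip{F(rw;\Xi)-rw}{w},\qquad
\beta(r,\Xi)=\frac1N\int_{\ln r}^{\ln r+N}\alpha(\me^t,\Xi)\,dt.
\]
By Jensen's inequality and \eqref{eq:fcc}, $\EE\,\alpha(r,\Xi)^2\le\theta$ for every $r$. Minkowski's integral inequality then gives $\EE\,\beta(r,\Xi)^2\le\theta$. The integration intervals for $r$ and $r'$ have a symmetric difference of length at most $2|\ln(r/r')|$, so the same inequality gives the bound on $\beta(r,\Xi)-\beta(r',\Xi)$.

It remains to compute $G=\EE[e(v)\mid\Xi]$. The matrix $W=2vv^\top/\|v\|^2-I$ is symmetric and orthogonal, and it fixes $v$. Replacing $U$ by $UW$ preserves the law of $U$ and turns $e(v)$ into $We(v)$. Hence $G=WG$, so $G$ is a multiple of $v$. Since $Uv/\|v\|$ is uniform on the sphere,
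\[
\frac{\ip Gv}{\|v\|^2}=\EE_\tau\,\alpha(\me^\tau\|v\|,\Xi)=\beta(\|v\|,\Xi).
\]
This proves the lemma. \qed

\subsection{Proof of Theorems \ref{thm:score} and \ref{thm:plain}}\label{app:score}
Assume for now that $K\ge1$. For use in Appendix \ref{app:coded}, we allow any square-integrable memories $h_i^{(-1)}$ that are determined before the run and known to both ends. Write
\[
s^2=\sigma^2/B,\qquad\theta_0=\me^{-\delta T/2},\qquad\theta_k=\theta\quad(k\ge1).
\]
Then $(1-\delta)^{R_k}\le\theta_k\le\theta\le1/400$ for all $k$, where the case $k=0$ uses $T\ge4R$. Define the input to the communication module, the sampling error, the compression error and the total error by
\[
v_i^{(k)}=g_i^{(k)}-h_i^{(k-1)},\quad z_i^{(k)}=g_i^{(k)}-\nabla f_i(x^{(k)}),\quad e_i^{(k)}=h_i^{(k)}-g_i^{(k)},\quad w_i^{(k)}=z_i^{(k)}+e_i^{(k)}.
\]
A bar denotes the average over workers, so that $\bar w^{(k)}=h^{(k)}-\nabla f(x^{(k)})$. For $k\ge1$,
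\begin{equation}\label{eq:v}
v_i^{(k)}=D_i^{(k)}+z_i^{(k)}-w_i^{(k-1)},\qquad D_i^{(k)}:=\nabla f_i(x^{(k)})-\nabla f_i(x^{(k-1)}),\qquad\|D_i^{(k)}\|\le\tfrac12\|p^{(k-1)}\|.
\end{equation}

\paragraph{An auxiliary run.} Lemma \ref{lem:scc} gives approximate linearity only over a bounded range of scales, and the inputs have only two moments. We therefore analyze a modified process. Let $\Xi^{(k)}$ collect the compressor seeds of the workers' transmissions in iteration $k$. Set
\[
\rho_k^2=n^2K^3\Delta L/\theta_k.
\]
Let $\beta_{i,k}$ be the function from Lemma \ref{lem:scc} for $C_i$ and $R_k$, and put $\beta_i^{(k)}=\beta_{i,k}(\rho_k,\Xi^{(k)})$. This scalar depends only on $\Xi^{(k)}$, so it is independent of the past and of the inputs $v_i^{(k)}$.

The \emph{auxiliary run} uses the same randomness as SCORE. It differs only when $\|v_i^{(k)}\|>\rho_k$, in which case it sets $e_i^{(k)}=\beta_i^{(k)}v_i^{(k)}$. For plain SCORE, the auxiliary run is the true run. In both cases,
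\begin{equation}\label{eq:contr}
\EE\|e_i^{(k)}\|^2\le\theta_k\,\EE\|v_i^{(k)}\|^2.
\end{equation}
All variables below, except $\hat x$, refer to the auxiliary run. Their second moments are finite by induction. Define
\[
\mathsf G_k=\EE\|\nabla f(x^{(k)})\|^2,\quad\mathsf P_k=\EE\|p^{(k)}\|^2,\quad\mathsf W_k=\EE\|\bar w^{(k)}\|^2,\quad\mathsf Z_k=\frac{\theta_k}n\sum_i\EE\|v_i^{(k)}\|^2.
\]
The same letters without a subscript denote sums over $0\le k<K$. Finally, let
\[
\mathsf I=\frac{\theta_0}n\sum_i\EE\|\nabla f_i(0)-h_i^{(-1)}\|^2,\qquad\Gamma=\Delta L+\mathsf I+\chi Ks^2,
\]
where $\chi=1/n$ for SCORE and $\chi=1/n+\theta$ for plain SCORE.

\begin{lemma}[\sc Descent]\label{lem:descent}
$\mathsf G+\mathsf P\le8\Delta L+6\mathsf W$.
\end{lemma}
\begin{proof}
By smoothness and the step size $1/(2L)$,
\[
4L\big(f(x^{(k+1)})-f(x^{(k)})\big)\le-\|\nabla f(x^{(k)})\|^2-\tfrac12\|p^{(k)}\|^2+\|p^{(k)}-\nabla f(x^{(k)})\|^2.
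\]
By \eqref{eq:fcc}, the expectation of the last term is at most $2\theta\,\EE\|h^{(k)}\|^2+2\mathsf W_k\le4\theta\mathsf G_k+3\mathsf W_k$. Summing gives $(1-4\theta)\mathsf G+\mathsf P/2\le4\Delta L+3\mathsf W$, and $1-4\theta\ge1/2$.
\end{proof}

\begin{lemma}[\sc Individual errors]\label{lem:indiv}
$\mathsf Z\le2\mathsf I+10\theta Ks^2+\theta\mathsf P$.
\end{lemma}
\begin{proof}
Given the past, $z_i^{(k)}$ is centered and has second moment at most $s^2$. Hence $\mathsf Z_0\le\mathsf I+\theta s^2$. For $k\ge1$, \eqref{eq:v} and \eqref{eq:contr} give
\[
\mathsf Z_k\le\theta\Big(s^2+\tfrac12\mathsf P_{k-1}+\frac2n\sum_i\EE\|w_i^{(k-1)}\|^2\Big)\le\theta\big(5s^2+\tfrac12\mathsf P_{k-1}+4\mathsf Z_{k-1}\big).
\]
Sum over $k$ and use $4\theta\le1/2$.
\end{proof}

The next lemma is the main step. For SCORE, it gains a factor $1/n$ on all of the gradient noise, even though $\theta$ is a constant.

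\begin{lemma}[\sc Averaged error]\label{lem:avg}
$\mathsf W\le36\Gamma+14\theta\mathsf P$.
\end{lemma}
\begin{proof}
For plain SCORE, independence of the samples and Lemma \ref{lem:indiv} give
\[
\mathsf W\le2Ks^2/n+2\mathsf Z\le2Ks^2/n+4\mathsf I+20\theta Ks^2+2\theta\mathsf P,
\]
which suffices. We turn to SCORE.

\emph{Decomposition.} Write $e_i^{(k)}=\beta_i^{(k)}v_i^{(k)}+\eta_i^{(k)}+\mu_i^{(k)}$, where
\[
\eta_i^{(k)}=\begin{cases}\big(\beta_{i,k}(\|v_i^{(k)}\|,\Xi^{(k)})-\beta_i^{(k)}\big)v_i^{(k)},&0<\|v_i^{(k)}\|\le\rho_k,\\0,&\text{otherwise.}\end{cases}
\]
By Lemma \ref{lem:scc} and the definition of the auxiliary run, $\mu_i^{(k)}$ has mean zero given the past, $\Xi^{(k)}$ and the current samples. Since $r\ln(\rho_k/r)\le\rho_k/\me$ for $0<r\le\rho_k$, the same lemma gives
\begin{equation}\label{eq:eta}
\EE\|\eta_i^{(k)}\|^2\le\frac{4\theta_k\rho_k^2}{\me^2N^2}\le\frac{\Delta L}K.
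\end{equation}
Put $\iota_i^{(k)}=(1+\beta_i^{(k)})z_i^{(k)}+\mu_i^{(k)}$, and define
\begin{align*}
a_i^{(0)}&=\beta_i^{(0)}\big(\nabla f_i(0)-h_i^{(-1)}\big)+\eta_i^{(0)},&m_i^{(0)}&=\iota_i^{(0)},\\
a_i^{(k)}&=\beta_i^{(k)}\big(D_i^{(k)}-a_i^{(k-1)}\big)+\eta_i^{(k)},&m_i^{(k)}&=-\beta_i^{(k)}m_i^{(k-1)}+\iota_i^{(k)}\qquad(k\ge1).
\end{align*}
By \eqref{eq:v} and induction, $w_i^{(k)}=a_i^{(k)}+m_i^{(k)}$.

\emph{The $m_i^{(k)}$ are orthogonal across workers.} Condition on the past and on $\Xi^{(k)}$. Then $\iota_i^{(k)}$ depends only on worker $i$'s new samples and its own pair $(U,\tau)$. So the $\iota_i^{(k)}$ are conditionally independent and centered. For $i\ne j$, this gives $\EE\ip{m_i^{(0)}}{m_j^{(0)}}=0$. Since $\Xi^{(k)}$ is independent of the past, it also gives
\[
\EE\ip{m_i^{(k)}}{m_j^{(k)}}=\EE\big[\beta_i^{(k)}\beta_j^{(k)}\big]\;\EE\ip{m_i^{(k-1)}}{m_j^{(k-1)}}=0
\]
by induction. Let $\mathsf A_k=\frac1n\sum_i\EE\|a_i^{(k)}\|^2$. Using $m_i^{(k)}=z_i^{(k)}+e_i^{(k)}-a_i^{(k)}$, we obtain
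\begin{equation}\label{eq:W}
\mathsf W_k\le2\mathsf A_k+\frac2{n^2}\sum_i\EE\|m_i^{(k)}\|^2\le2\mathsf A_k+\frac6n(s^2+\mathsf Z_k+\mathsf A_k)\le8\mathsf A_k+\frac6n(s^2+\mathsf Z_k).
\end{equation}

\emph{The $a_i^{(k)}$ are small.} The scalar $\beta_i^{(k)}$ is independent of the past and has second moment at most $\theta_k$. Together with \eqref{eq:v} and \eqref{eq:eta}, this yields
\[
\mathsf A_0\le2\mathsf I+\frac{2\Delta L}K,\qquad\mathsf A_k\le3\theta\mathsf A_{k-1}+\frac34\theta\mathsf P_{k-1}+\frac{3\Delta L}K.
\]
Summing and using $\theta\le1/400$ gives $\sum_k\mathsf A_k\le3\mathsf I+\theta\mathsf P+4\Delta L$. Inserting this and Lemma \ref{lem:indiv} into \eqref{eq:W}, we get
\[
\mathsf W\le36\mathsf I+32\Delta L+7Ks^2/n+14\theta\mathsf P.\qedhere
\]
\end{proof}

\begin{lemma}[\sc The true output]\label{lem:out}
Both algorithms satisfy $\EE\|\nabla f(\hat x)\|^2\le318\,\Gamma/K$.
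\end{lemma}
\begin{proof}
Lemmas \ref{lem:descent} and \ref{lem:avg} give $\mathsf G+\mathsf P\le224\Gamma+84\theta\mathsf P$, so $\mathsf G+\mathsf P\le300\Gamma$. Lemma \ref{lem:indiv} then gives $\mathsf Z\le3n\Gamma$.

The true and auxiliary runs coincide outside the event $\mathcal E$ that $\|v_i^{(k)}\|>\rho_k$ for some $i$ and $k$ in the auxiliary run. By Markov's inequality,
\[
\PP(\mathcal E)\le\frac{n\mathsf Z}{n^2K^3\Delta L}\le\frac{3\Gamma}{K^3\Delta L}.
\]
On every sample path, the output rule guarantees
\begin{equation}\label{eq:safe}
\|\nabla f(\hat x)\|^2\le\big(\sqrt{2\Delta L}+K\sqrt{\Delta L}\big)^2\le6K^2\Delta L.
\end{equation}
Let $\tilde x$ be the auxiliary iterate with the randomly drawn index. Then $\EE\|\tilde x\|^2\le K\mathsf P/(4L^2)$, so
\[
\PP\big(\|\tilde x\|>K\sqrt{\Delta/L}\big)\le\frac{\mathsf P}{4K\Delta L}.
\]
Outside $\mathcal E$, the output is $\tilde x$ unless this last event occurs, in which case it is $0$. Therefore
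\[
\EE\|\nabla f(\hat x)\|^2\le\frac{\mathsf G}K+2\Delta L\cdot\frac{\mathsf P}{4K\Delta L}+6K^2\Delta L\,\PP(\mathcal E)\le\frac{318\,\Gamma}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:score} and \ref{thm:plain}]
By \eqref{eq:param},
\begin{equation}\label{eq:B}
\frac{B\Delta L}T\le\frac{R\Delta L}T+\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2},\qquad\frac{\sigma^2}{nB}\le\Big(\frac{\Delta L\sigma^2}{nT}\Big)^{1/2}.
\end{equation}
If $K=0$, then $T<4B$ and $\|\nabla f(0)\|^2\le8B\Delta L/T$. If $K\ge1$, then $K\ge T/(8B)$, and the condition on $T$ gives $\mathsf I\le\me^{-\delta T/2}(b_0^2+2\Delta L)\le3\Delta L$. In either case, using Lemma \ref{lem:out} when $K\ge1$,
\[
\EE\|\nabla f(\hat x)\|^2=O\Big(\frac{B\Delta L}T+\frac{\chi\sigma^2}B\Big).
\]
For SCORE, $R\le7/\delta$ and $\chi=1/n$, so \eqref{eq:B} gives \eqref{eq:rate}. For plain SCORE, $R=O(\ln(2+Q)/\delta)$. Since $B\ge1/\delta$, the additional term satisfies
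\[
\frac{\theta\sigma^2}B\le\frac{\delta\sigma^2}{1+Q}\le\frac{\Delta L}{\delta T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:coded}}\label{app:coded}
The case $K=0$ is unchanged, so let $K\ge1$. Fix a sequence $y_1,y_2,\dots$ that is dense in $\RR^d$. Before running SCORE, worker $i$ averages $B\le T$ additional stochastic gradients at $0$. It finds the first index $l_i$ for which $y_{l_i}$ is within $\sqrt{\Delta L}$ of this average. It then spends $T$ additional rounds on $\FCC(4^{l_i}\be_1,C_i,T)$.

The intervals $[\frac12 4^l,\frac32 4^l]$ are disjoint. The server decodes the index whose interval contains the received norm, and uses index $1$ if there is none. By \eqref{eq:fcc} and Markov's inequality, the probability that any index is decoded incorrectly is at most $4n\me^{-\delta T}\le4\me^{-\delta T/2}$. The nodes then run SCORE from $h_i^{(-1)}=y_{l_i}$, with the server using its decoded values.

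Consider the run in which the server is given the correct indices. Since $\theta_0\le1/n$, it has
\[
\mathsf I\le\theta_0(2s^2+2\Delta L)\le2s^2/n+2\Delta L.
\]
By Lemma \ref{lem:out} and \eqref{eq:B}, this run satisfies \eqref{eq:rate}. The actual run agrees with it unless decoding fails, and \eqref{eq:safe} holds in any case. Since $K\le\delta T$, decoding failures add at most
\[
24(\delta T)^2\me^{-\delta T/2}\Delta L=O\Big(\frac{\Delta L}{\delta T}\Big)
\]
to the expected error. \qed

\subsection{Proof of Corollary \ref{cor:exact}}\label{app:exact}
Choose $c$ smaller than the implicit constants in Theorems \ref{thm:lb-all}--\ref{thm:lb-warm}. Then the truncation at $\Delta L$ plays no role at accuracy $\epsilon$. Additive terms of order $1/\delta$ are absorbed by $\Delta L/(\delta\epsilon)$.

For $\Aall$, the lower bound follows from Theorems \ref{thm:lb-all} and \ref{thm:lb-warm}(i). The upper bound follows from Theorem \ref{thm:score} if $b_0^2\le n\Delta L$, and from Theorem \ref{thm:coded} otherwise. The unbiased case follows in the same way from Corollary \ref{cor:unb}.

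For $\Aspan$, we use Theorems \ref{thm:lb-span}, \ref{thm:lb-warm}(ii) and \ref{thm:plain}. Only the middle term needs a calculation. Write $T=t\Delta L/(\delta\epsilon)$ and $y=\delta\sigma^2/\epsilon$. Then $Q=ty$ and
\[
\frac{\Delta L\ln(2+Q)}{\delta T}=\epsilon\,\frac{\ln(2+ty)}t.
\]
If this is $O(\epsilon)$, then $t=\Omega(1)$, and hence $t=\Omega(\ln(2+ty))=\Omega(\ln(2+y))$. Conversely, $\ln(2+ty)\le\ln t+\ln(2+y)$ for $t\ge1$. So the expression is below any prescribed constant fraction of $\epsilon$ once $t$ exceeds a large enough constant multiple of $\ln(2+y)$. \qed

\end{document}
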